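\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\QEDA}{\hfill\ensuremath{\clubsuit}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Limits of Stable Recovery in Fourier Compressed Sensing with Shared Frequency Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A miscalibrated Fourier sensor may take its $M$ measurements in $P$ groups, each displaced in frequency by its own unknown shift. Malhotra, Pandotra, Rajwade and Gurumoorthy proved uniqueness of an $s$-sparse signal of length $N$ (of its magnitudes, if it is complex) when one group alone has the restricted isometry property. They conjectured that far fewer measurements suffice. We determine how far this can go for guarantees that are uniform over signals, shifts and noise vectors. Let the groups have equal size and let $s\le N/4$. For every choice of frequencies and every positive bound on the shifts, we construct complex sparse signals on which any decoder amplifies noise by at least $c\sqrt{sP/M}\exp(s\sqrt P/(8M))$. For random on-grid frequencies, a bound of the same form holds for real signals. Conversely, suppose that the shifts are below a small absolute constant, that each group has at least two random on-grid frequencies, and that $M\ge Cs\sqrt P\log^5(MN)$. Then, with high probability, every global minimizer of their square-root LASSO objective, suitably weighted, has amplification $O(\sqrt{1+sP/M})$. This is optimal up to a constant. In this setting polynomial amplification therefore begins at $M\approx s\sqrt P$ and bounded amplification at $M\approx sP$, up to logarithms, although $O(s+P)$ generic frequencies already give uniqueness up to a common shift.
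\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{vector} in $\CC^N$ with $s$ nonzero entries can be recovered from $M$ random Fourier coefficients once $M$ exceeds $s$ by logarithmic factors. The error is then at most a constant times the noise \cite{RV,FR}. This guarantee takes the frequencies as known. In magnetic resonance imaging (MRI), gradient delays displace the frequencies, and many measurements are typically displaced together.

Malhotra, Pandotra, Rajwade and Gurumoorthy \cite{MPRG} (see also \cite{PMRG}) modelled such errors by $P$ unknown parameters, one for each group of measurements, and estimated them jointly with the signal. A count of unknowns suggests that these parameters should cost about $P$ further measurements. We show that the count is right for uniqueness and wrong for stability. The spectrum of a sparse signal can consist of two narrow peaks, and their relative displacement is visible only to a group that samples both. Stability thus depends on the number of \emph{pairs} of measurements that share a parameter.

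\subsection{Relation to Previous Work}
Section V-B of \cite{MPRG} treats the model studied here, in which each group undergoes one common shift. It proves uniqueness when some group alone has the restricted isometry property (RIP). For groups of equal size, this requires $M\gtrsim sP\log(N/s)$ \cite{FR}. A second result there, adapted from \cite{HB}, concerns signals with random entries and imposes conditions that depend on the support. The authors conjecture that far fewer measurements are needed, and that joint estimation is also more robust to noise. They leave bounds for the global optimum of their objective as an open problem.

Treating the perturbation as noise \cite{HS} leaves an error that persists on noiseless data. For the different problem of unknown sensor gains, identifiability holds at about the parameter count \cite{LLB}. The lifting method of \cite{LS} needs the product of the sparsity and the number of gain parameters, up to logarithms, and \cite{NS} develops lifting for parallel MRI. Krahmer and St\"oger \cite{KS} show that one particular decoder for blind deconvolution, nuclear norm minimization, amplifies adversarial noise by a dimension factor. We know of no earlier lower bound on the stability of all decoders under shared frequency shifts, and no earlier uniform stable recovery guarantee when every group is much smaller than $s$.

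Several of our tools come from elsewhere. Signals with two nearly disconnected parts are the standard source of instability in phase retrieval \cite{CCD,ADGY,GR}, and our lower bound adapts that idea. The decomposition into levels in Section \ref{sec:tuples} is due to Haviv and Regev \cite{HR}, who build on Maurey's empirical method and on Bourgain \cite{Bo}. Decoupling by a random colouring is classical \cite{PG}. The passage from a null space inequality to the square-root LASSO \cite{BCW} follows the usual argument \cite{ABB}.

\textbf{Contributions:} Consider $P$ groups of size $m=M/P$, sparsity $s\le N/4$, and worst-case signals, shifts and noise.
\begin{enumerate}
\item For complex signals and every choice of frequencies, the noise amplification is at least $c\sqrt{s/m}\,\exp(s\sqrt P/(8M))$. A version for real signals holds for random on-grid frequencies (Theorem \ref{thm:lower}).
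\item For small shifts, random on-grid frequencies, $m\ge2$ and $M\ge Cs\sqrt P\log^5(MN)$, the global optimum of the objective of \cite{MPRG}, suitably weighted, has amplification $O(\sqrt{1+s/m})$ with high probability (Theorem \ref{thm:upper}).
\end{enumerate}
For small shifts, the conjectured saving is thus real. It is a factor $\sqrt P$, up to logarithms and subject to $M\ge2P$, and a larger saving forces superpolynomial amplification. If the amplification is to stay bounded, only logarithmic factors can be saved.

\subsection{Organization of the Paper}
Section \ref{sec:def} sets up the model and the measure of stability. Section \ref{sec:theory} contains the statements and their proofs. Section \ref{sec:concl} discusses their scope.

\section{Problem Definition}
\label{sec:def}
Let $N\ge4$ and $1\le s\le N$. Signals $x\in\CC^N$ are indexed by $-\lfloor N/2\rfloor\le l<\lceil N/2\rceil$, and $|x|$ is the vector of magnitudes. With $\iota=\sqrt{-1}$, put
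\begin{equation*}
\hat x(t)\triangleq\sum_l x_le^{-\iota2\pi tl/N},\qquad D_t\triangleq e^{-\iota tX},
\end{equation*}
where $X\triangleq\operatorname{diag}(2\pi l/N)$. Then $\|X\|\le\pi$ and $\widehat{D_\gamma x}(t)=\hat x(t+\gamma)$.

A \emph{design} is a family of known real base frequencies $u_{kj}$, where $1\le k\le P$ labels the group and $1\le j\le m_k$. We write
\begin{equation*}
M\triangleq\sum_km_k,\quad Q\triangleq\sum_km_k^2,\quad F_kx\triangleq(\hat x(u_{kj}))_{j}.
\end{equation*}
If all groups have size $m$, then $Q=Mm=M^2/P$. In the \emph{random design}, the $u_{kj}$ are independent and uniform on $\{0,\dots,N-1\}$.

A vector of shifts $\beta$ is \emph{admissible} if $\beta\in[-r,r]^P$, where $r>0$ is known. The measurements are
\begin{equation}
y=A_\beta x+\eta,\qquad A_\beta x\triangleq\frac1{\sqrt M}\big(F_kD_{\beta_k}x\big)_{k=1}^P,
\end{equation}
with noise $\eta$. The estimator of \cite{MPRG} minimizes
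\begin{equation}
J(x',\beta')\triangleq\|x'\|_1+\lambda\|y-A_{\beta'}x'\|_2
\label{eq:J}
\end{equation}
over signals $x'$ and admissible $\beta'$.

For $|\gamma|\le2r$, the signals $x$ and $D_\gamma x$ give the same data under suitable admissible shifts. We therefore measure error by
\begin{equation*}
d(x,x')\triangleq\min_{|\gamma|\le2r}\|D_\gamma x'-x\|_2\ \ge\ \big\||x|-|x'|\big\|_2.
\end{equation*}
The \emph{noise amplification} $\kappa\in[0,\infty]$ of a design is the infimum of the constants $K$ for which
\begin{equation}
d(x,x')\le K\|A_\beta x-A_{\beta'}x'\|_2
\label{eq:kappa}
\end{equation}
holds for all $s$-sparse $x,x'\in\CC^N$ and all admissible $\beta,\beta'$. Taking $x$ to be $1$-sparse and $x'=0$ shows that $\kappa\ge1$.

The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon$. Their values may change from line to line.

\section{Theoretical Results}
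\label{sec:theory}
We establish in turn (A) uniqueness at the parameter count, (B) the lower bound, (C) an isometry property for pairs and triples of measurements, (D) the matching recovery bound, and (E) the need for its hypotheses on $m$ and $r$.

\subsection{Uniqueness for Generic Frequencies}
The following routine dimension count shows that the obstruction found later is not a failure of identifiability.

\begin{lemma}
\label{lem:unique}
Fix group sizes with $M>4s+2P$. For almost every $u\in\RR^M$, all $s$-sparse $x,x'$ and admissible $\beta,\beta'$ with $A_\beta x=A_{\beta'}x'$ satisfy $d(x,x')=0$. \QEDA
\end{lemma}

\textit{Proof:} Fix two supports of size $s$, so that $\xi=(x,x',\beta,\beta')$ lies in $\RR^{4s+2P}$. Put $f_k(t,\xi)=\hat x(t+\beta_k)-\widehat{x'}(t+\beta'_k)$. Suppose that the data agree and $d(x,x')>0$. Then each $f_k(\cdot,\xi)$ is a nonzero analytic function that vanishes at every $u_{kj}$. Hence some $t$-derivative $g_{kj}$, of order zero or more, of its real or imaginary part has a simple zero at $u_{kj}$.

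There are countably many choices of the family $(g_{kj})$. For each, the conditions $g_{kj}(u_{kj},\xi)=0\ne\partial_tg_{kj}(u_{kj},\xi)$ define a smooth manifold of pairs $(\xi,u)$, by the implicit function theorem. Its dimension is $4s+2P<M$, so its projection to $\RR^M$ has measure zero. \QEDA

\subsection{Lower Bound on Noise Amplification}
We construct a signal with two spectral peaks, and a second signal in which the peaks have moved in opposite directions. Each group uses its shift to follow the peak that it sees better.

\begin{theo}
\label{thm:lower}
Let $r>0$ and $s\le N/4$, and put $\gamma=\min(r,1/2)$.

(a) For every design there are $x,x'\in\CC^N$, supported on the first $s$ indices, and an admissible $\beta$ such that
\begin{align}
\big\||x|-|x'|\big\|_2&\ge\tfrac{\gamma}{3}\max(\|x\|_2,\|x'\|_2)>0,\label{eq:far}\\
\big\||x|-|x'|\big\|_2&\ge c\sqrt{\frac{sM}{Q}}\,e^{s/(8\sqrt Q)}\,\|A_\beta x-A_0x'\|_2.\label{eq:lower}
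\end{align}

(b) Let $0<\delta<1$. For the random design, with probability at least $1-\delta$, the same holds with real $x,x'$ and with $Q$ replaced by $Q/\delta$. \QEDA
\end{theo}

\textit{Proof:} Fix an integer $p\ge1$, to be chosen later. Let $n=\lceil s/(2p)\rceil$ and
\begin{equation*}
\phi(t)\triangleq\Big|\frac1n\sum_{l=0}^{n-1}e^{-\iota2\pi tl/N}\Big|^2=\sum_{|l|<n}\phi_le^{\iota2\pi tl/N},
\end{equation*}
where $\phi_l=(n-|l|)/n^2$. Let $g$ be the $2p$-fold convolution of the uniform probability vector on $n$ consecutive integers. Its support has length $2p(n-1)+1\le s$, and we translate it into the first $s$ indices. Then $|\hat g|=\phi^p$. Since $\|g\|_1=1$, we also have $\|g\|_2^2\ge1/s$.

On the first $s$ indices $N/4\le|l|\le N/2$, so $|\sin(\gamma X_{ll})|\ge\gamma$. Define a real vector $w$ by $w_l=g_l/(2\sin(\gamma X_{ll}))$ on these indices and $w_l=0$ elsewhere. Then
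\begin{equation*}
(D_\gamma-D_{-\gamma})w=-\iota g,\qquad\|w\|_2\le\|g\|_2/(2\gamma).
\end{equation*}
For real $v_1,v_2,\psi$, set
\begin{align*}
z_1&=e^{\iota\psi}D_{-v_1}w,& z_2&=e^{-\iota\psi}D_{-v_2}w,\\
x&=z_1+z_2,& x'&=D_\gamma z_1+D_{-\gamma}z_2.
\end{align*}

\emph{The signals are far apart.} With $\psi_l=2\psi+(v_1-v_2)X_{ll}$,
\begin{align*}
\big||x_l|^2-|x'_l|^2\big|&=2w_l^2\,|\cos\psi_l-\cos(\psi_l-2\gamma X_{ll})|\\
&=2|w_l|\,g_l\,|\sin(\psi_l-\gamma X_{ll})|.
\end{align*}
As $|x_l|+|x'_l|\le4|w_l|$, it follows that
\begin{equation*}
\big||x_l|-|x'_l|\big|\ge\tfrac12g_l|\sin(\psi_l-\gamma X_{ll})|.
\end{equation*}
Square, sum over $l$ and average over $\psi$. For any $v_1,v_2$, some $\psi$ then gives
\begin{equation}
\big\||x|-|x'|\big\|_2^2\ge\|g\|_2^2/8\ge1/(8s).
\label{eq:dist}
\end{equation}
Both signals have norm at most $\|g\|_2/\gamma$, which proves \eqref{eq:far}.

\emph{The data are close.} We have
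\begin{align*}
D_\gamma x-x'&=(D_\gamma-D_{-\gamma})z_2,\\
D_{-\gamma}x-x'&=-(D_\gamma-D_{-\gamma})z_1.
\end{align*}
The transforms of these vectors have moduli $\phi(t-v_2)^p$ and $\phi(t-v_1)^p$. Define
\begin{equation*}
Z(v_1,v_2)\triangleq\sum_k\sum_{i,j\le m_k}\phi(u_{ki}-v_1)\phi(u_{kj}-v_2),
\end{equation*}
and choose the better of $\beta_k=\pm\gamma$ in each group. A minimum is at most a geometric mean, and an $\ell_2$ norm is at most an $\ell_1$ norm. Therefore
\begin{align}
&M\|A_\beta x-A_0x'\|_2^2=\sum_k\min_{\nu=1,2}\sum_j\phi(u_{kj}-v_\nu)^{2p}\nonumber\\
&\quad\le\sum_k\sum_{i,j}\phi(u_{ki}-v_1)^p\phi(u_{kj}-v_2)^p\le Z(v_1,v_2)^p.
\label{eq:close}
\end{align}
The mean of $Z$ over $[0,N]^2$ is $Q/n^2$. With $T=s/\sqrt Q$, we can thus choose $v_1,v_2$ so that $Z\le(2p/T)^2$. By \eqref{eq:dist} and \eqref{eq:close},
\begin{equation*}
\big\||x|-|x'|\big\|_2\ge\sqrt{\frac M{8s}}\Big(\frac T{2p}\Big)^p\|A_\beta x-A_0x'\|_2.
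\end{equation*}
If $T\le6$, take $p=1$. Otherwise take $p=\lfloor T/(2e)\rfloor\ge1$, for which $(T/(2p))^p\ge e^{T/(2e)-1}$. Since $2e<8$, in both cases $(T/(2p))^p\ge cTe^{T/8}$. This proves (a).

\emph{Real signals.} Take $v_1=v$ and $v_2=-v$. Then $z_2=\bar z_1$, so $x$ and $x'$ are real. The mean of $Z(v,-v)$ over $v\in[0,N]$ equals
\begin{equation*}
\sum_k\sum_{i,j}\sum_{|l|<n}\phi_l^2\,e^{\iota2\pi l(u_{ki}+u_{kj})/N}.
\end{equation*}
In the random design each term with $l\ne0$ has expectation zero. This includes the terms with $i=j$, because $2|l|<N$. The expectation is therefore $Q/n^2$. By Markov's inequality, with probability at least $1-\delta$ some $v$ has $Z(v,-v)\le Q/(\delta n^2)$. Now argue as before with $T=s\sqrt{\delta/Q}$. The resulting $p$ does not depend on the frequencies. \QEDA

The factor in \eqref{eq:lower} bounds $\kappa$ from below, and it applies to every decoder. Suppose that a decoder always returns $|x|$ to within $K\|\eta\|_2$. On the data $y=A_0x'$ it must return $|x'|$. The same data arise from $x$ with $\eta=A_0x'-A_\beta x$, so $K$ is at least that factor. Knowing the support does not help.

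Since $Q/M\le\max_km_k$, amplification at most $K$ forces some group to contain $cs/K^2$ measurements. For bounded amplification, the single large group assumed in \cite{MPRG} is thus necessary up to logarithms.

For a concrete case, take $m=4$ and $M=12s$. Almost every design gives uniqueness by Lemma \ref{lem:unique}, yet every design has $\kappa\ge ce^{\sqrt s/56}$.

\subsection{Restricted Isometry for Pairs and Triples}
\label{sec:tuples}
In this subsection and the next, all groups have size $m\ge2$. Write
\begin{equation*}
\LL\triangleq\log(MN),\qquad\|a\|_*\triangleq\max(\|a\|_2,\|a\|_1/\sqrt s).
\end{equation*}
Let $Fa\in\CC^{P\times m}$ be the array with rows $F_ka$. For arrays $f^1,\dots,f^q$ of this size, define
\begin{equation*}
U_q(f^1,\dots,f^q)\triangleq\sum_k\ \sum_{j_1,\dots,j_q\text{ distinct}}\ \prod_{i=1}^q|f^i_{kj_i}|^2.
\end{equation*}

\begin{lemma}
\label{lem:tuples}
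Let $0<\epsilon<1$ and $M\ge C_\epsilon s\sqrt P\LL^5$. With probability at least $1-1/(MN)$, the random design satisfies
\begin{gather}
\Big|\frac{U_1(Fa_1)}M-\|a_1\|_2^2\Big|\le\epsilon,\label{eq:U1}\\
\Big|\frac{U_2(Fa_1,Fa_2)}{Pm(m-1)}-\|a_1\|_2^2\|a_2\|_2^2\Big|\le\epsilon,\label{eq:U2}\\
U_3(Fa_1,Fa_2,Fa_3)\le2Pm^2(m+s)\label{eq:U3}
\end{gather}
for all $a_1,a_2,a_3\in\CC^N$ with $\|a_i\|_*\le1$. \QEDA
\end{lemma}

Inequality \eqref{eq:U1} is the usual RIP. For the other two, the key step is to condition on the coarser factors of a product, so that concentration can use single measurements rather than whole groups.

\textit{Proof:} We may take $\epsilon\le1/3$ to be small and allow $C\epsilon$ in \eqref{eq:U1} and \eqref{eq:U2}. Functions below are defined on $\{0,\dots,N-1\}$, and $\EE\chi$ is the mean of $\chi$ on this set.

\emph{Step 1: levels, as in \cite{HR}.} Let $t_\ell=2^{-\ell}\sqrt s$ for $0\le\ell\le\ell_0$, where $\ell_0$ is the first index with $t_{\ell_0}\le\epsilon$. Then $\ell_0+2\le C_\epsilon\LL$.

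A vector $a$ with $\|a\|_*\le1$ is a convex combination of the $4N$ vectors $\pm\sqrt{2s}\,e_l$ and $\pm\iota\sqrt{2s}\,e_l$. Average $\lceil C\epsilon^{-2}4^\ell\LL\rceil$ independent draws from this combination. By Hoeffding's inequality and a union bound over the $N$ frequencies, some outcome has a transform $g_\ell$ with $\max_u|g_\ell(u)-\hat a(u)|\le\epsilon t_\ell$. As $a$ varies, there are at most $\exp(C_\epsilon4^\ell\LL^2)$ possible functions $g_\ell$.

Put $\chi_\ell(u)=|g_\ell(u)|^2$ if $\ell$ is the first level with $|g_\ell(u)|\ge t_\ell$, and $\chi_\ell(u)=0$ otherwise. At that first level, $|\hat a(u)|/|g_\ell(u)|\in[1-\epsilon,1+\epsilon]$. Also $|g_\ell(u)|\le3t_\ell$ there, by comparison with $g_{\ell-1}$, or by $|\hat a|\le t_0$ if $\ell=0$. If no such level exists, then $|\hat a(u)|\le2\epsilon$. Hence $\chi^-\le|\hat a|^2\le\chi^+$, where
\begin{equation*}
\chi^-=(1-\epsilon)^2\sum_\ell\chi_\ell,\qquad\chi^+=(1+\epsilon)^2\sum_\ell\chi_\ell+4\epsilon^2.
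\end{equation*}
Since $\EE|\hat a|^2=\|a\|_2^2\le1$, we get $\EE\chi_\ell\le3$ and $|\EE\chi^\pm-\|a\|_2^2|\le C\epsilon$.

Let $\mathcal F_\ell$ be the set of all $\chi_\ell$ obtained in this way, and add the constant $1$ to $\mathcal F_0$. The function $\chi_\ell$ is determined by $g_0,\dots,g_\ell$. So $|\mathcal F_\ell|\le e^{H_\ell}$ with $H_\ell=C_\epsilon4^\ell\LL^2\ge4^\ell\LL$. Members of $\mathcal F_\ell$ take values in $[0,9t_\ell^2]$, and
\begin{equation*}
\Lambda\triangleq9t_\ell^2H_\ell=C_\epsilon s\LL^2
\end{equation*}
does not depend on $\ell$.

\emph{Step 2: disjoint sets of measurements.} We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables in $[0,B]$, then with probability at least $1-2e^{-t}$,
\begin{equation}
|Y-\EE Y|\le\epsilon\,\EE Y+2Bt/\epsilon.
\label{eq:bern}
\end{equation}
Fix $q\le3$ and disjoint sets $I_1,\dots,I_q\subset\{1,\dots,m\}$, and put $S_{ki}(\chi)=\sum_{j\in I_i}\chi(u_{kj})$. For $\chi\in\mathcal F_\ell$, inequality \eqref{eq:bern} with $t=30H_\ell$ gives
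\begin{equation}
S_{ki}(\chi)\le W\triangleq4m+60\Lambda/\epsilon,
\label{eq:W}
\end{equation}
except with probability $2e^{-30H_\ell}$.

For $E\subset\{1,\dots,q\}$ and functions $\chi^i\in\mathcal F_{\ell_i}$, $i\in E$, let
\begin{equation*}
T_E=\sum_k\prod_{i\in E}S_{ki}(\chi^i),\qquad T_\emptyset=P.
\end{equation*}
For nonempty $E$, choose $i\in E$ whose level $\ell=\ell_i$ is highest, and put $E'=E\setminus\{i\}$. Condition on all $u_{kj}$ with $j\notin I_i$. This fixes the weights $\prod_{i'\in E'}S_{ki'}(\chi^{i'})$.

If these weights are at most $W^{|E|-1}$, then $T_E$ is a sum of independent variables in $[0,9t_\ell^2W^{|E|-1}]$. Its conditional mean is $\mu_iT_{E'}$, where $\mu_i=|I_i|\,\EE\chi^i\le W$. So the probability that the weights obey their bound while
\begin{equation}
|T_E-\mu_iT_{E'}|\le\epsilon\mu_iT_{E'}+60\Lambda W^{|E|-1}/\epsilon
\label{eq:peel}
\end{equation}
fails is at most $2e^{-30H_\ell}$.

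At level $\ell$ there are at most $3Pe^{H_\ell}$ instances of \eqref{eq:W} and at most $7(\ell+1)^3e^{3H_\ell}$ instances of \eqref{eq:peel}. Both counts are at most $e^{7H_\ell}$. Hence all instances hold, except with probability $\sum_\ell4e^{-23H_\ell}\le(MN)^{-20}$. On this event, $q$ applications of \eqref{eq:peel} give
\begin{equation*}
\Big|T_{\{1,\dots,q\}}-P\prod_i\mu_i\Big|\le7\epsilon P\prod_i\mu_i+C_\epsilon\Lambda W^{q-1}.
\end{equation*}

The sum $T_{\{1,\dots,q\}}$ is multilinear and monotone in nonnegative functions. Bound each $|\hat a_i|^2$ by its $\chi^\pm$ and expand. There are at most $(\ell_0+2)^q$ terms, with coefficients in $[0,8]$. We obtain, for all $a_i$ with $\|a_i\|_*\le1$,
\begin{equation}
\Big|\sum_k\prod_iS_{ki}(|\hat a_i|^2)-P\prod_i|I_i|\,\|a_i\|_2^2\Big|\le\mathcal E_q,
\label{eq:dec}
\end{equation}
where
\begin{equation*}
\mathcal E_q=C\epsilon Pm^q+C_\epsilon s\LL^{q+2}(m+s\LL^2)^{q-1}\ge1.
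\end{equation*}

\emph{Step 3: averaging over colourings.} Colour $\{1,\dots,m\}$ independently and uniformly with $q$ colours, and let $I_1,\dots,I_q$ be the colour classes. By Fubini's theorem and Markov's inequality, with probability at least $1-(MN)^{-10}$ over the design, \eqref{eq:dec} fails for at most a fraction $(MN)^{-10}$ of the colourings. Its left side never exceeds $P(ms)^q\le(MN)^3$.

Averaged over colourings, the first term in \eqref{eq:dec} equals $q^{-q}U_q$. The average of $\prod_i|I_i|$ is $q^{-q}(m)_q$, where $(m)_q=m(m-1)\cdots(m-q+1)$. Therefore
\begin{equation*}
\Big|U_q(Fa_1,\dots,Fa_q)-P(m)_q\prod_i\|a_i\|_2^2\Big|\le C\mathcal E_q.
\end{equation*}
For $q=1,2,3$, the second term of $\mathcal E_q$ is at most $C_\epsilon$ times
\begin{equation*}
s\LL^3,\qquad ms\LL^4+s^2\LL^6,\qquad m^2s\LL^5+s^3\LL^9,
\end{equation*}
respectively. A large constant in the hypothesis makes both $s\LL^5/(Pm)$ and $s^2\LL^{10}/(Pm^2)$ as small as we wish. This second term is then at most $\epsilon Pm$, $\epsilon Pm^2$ and $\epsilon Pm^2(m+s)$, respectively, and \eqref{eq:U1}--\eqref{eq:U3} follow. \QEDA

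\subsection{Bound on Recovery at the Global Optimum}
The remaining argument is deterministic. In each group we eliminate the unknown shift by taking $2\times2$ minors. For $f,g\in\CC^m$, let $f\wedge g=(f_ig_j-f_jg_i)_{i<j}$. Then
\begin{align}
\|f\wedge g\|_2^2&=\|f\|_2^2\|g\|_2^2-|\langle f,g\rangle|^2\nonumber\\
&=\sum_{i\ne j}\big(|f_i|^2|g_j|^2-f_i\bar g_i\bar f_jg_j\big)\nonumber\\
&\le2\sum_{i\ne j}|f_i|^2|g_j|^2.
\label{eq:wedge}
\end{align}

\begin{lemma}
\label{lem:det}
There are absolute constants $\epsilon,r_0,C_1>0$ with the following property. Suppose that $m\ge2$, $r\le r_0$, and that \eqref{eq:U1}--\eqref{eq:U3} hold. Let $x$ be $s$-sparse, $x'\in\CC^N$, and $\beta,\beta'$ admissible. Let $\gamma_0$ attain the minimum in $d(x,x')$; if $x,x'$ are real, $\gamma_0=0$ is also allowed. If $h=D_{\gamma_0}x'-x$ satisfies $\|h\|_1\le4\sqrt s\|h\|_2$, then
\begin{equation*}
\|h\|_2\le C_1\sqrt{1+s/m}\ \|A_\beta x-A_{\beta'}x'\|_2.
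\end{equation*}
\QEDA
\end{lemma}

\textit{Proof:} We may assume $h\ne0$, and scale so that $\|h\|_*=1$. Then $1/4\le\|h\|_2\le1$. Write $\Delta=\|A_\beta x-A_{\beta'}x'\|_2$ and $\theta=e^{3\pi r}-1$, and assume $\epsilon,\theta\le1/10$.

\emph{Step 1: dominated arrays.} For an array $f$, let $[f]$ be the infimum of $\sum_p\|a_p\|_*$ over all sequences $(a_p)$ with $|f|\le\sum_p|Fa_p|$ entrywise. This is a seminorm, and $[Fa]\le\|a\|_*$. Define
\begin{equation*}
V(f,g,g')\triangleq\sum_k\|g'_k\|_2^2\sum_{i\ne j}|f_{ki}|^2|g_{kj}|^2.
\end{equation*}
Then $V(f,g,g')\le U_3(f,g,g')+2\|g'\|_\infty^2U_2(f,g)$, and $\|Fa\|_\infty^2\le s\|a\|_*^2$. Each of $U_1^{1/2}$, $U_2^{1/2}$ and $V^{1/2}$ is a weighted $\ell_2$ seminorm in each of its arguments. The triangle inequality and \eqref{eq:U1}--\eqref{eq:U3} thus give
\begin{equation}
\begin{aligned}
\|f\|_2^2&\le2M[f]^2,\\
U_2(f,g)&\le2Pm(m-1)[f]^2[g]^2,\\
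V(f,g,g')&\le6Pm^2(m+s)[f]^2[g]^2[g']^2.
\end{aligned}
\label{eq:gauge}
\end{equation}
For $|t|\le3r$, the exponential series gives
\begin{equation}
|F_k(D_t-I)a|\le\sum_{p\ge1}\frac{(3r)^p}{p!}|F_kX^pa|.
\label{eq:taylor}
\end{equation}
The right side does not involve $t$, and $\|X^pa\|_*\le\pi^p\|a\|_*$. An array $f$ with rows $F_k(D_{t_k}-I)a$ therefore has $[f]\le\theta\|a\|_*$, however the $t_k\in[-3r,3r]$ are chosen. The same holds if each row is an average of such rows.

\emph{Step 2: the residual.} Write $-\iota Xx=\nu b$, where $\nu\ge0$ and $b$ is $s$-sparse with $\|b\|_2=\|b\|_*=1$. If $Xx=0$, any such $b$ will do. Decompose $h=a+\tau b$ with $\tau=\langle h,b\rangle$. Then $\langle a,b\rangle=0$, $|\tau|\le1$ and $\|a\|_*\le2$.

Put $\alpha_k=\beta'_k-\gamma_0\in[-3r,3r]$ and $\sigma_k=\nu(\alpha_k-\beta_k)$. The derivative of $\|D_\gamma x'-x\|_2^2$ at $\gamma_0$ is
\begin{equation*}
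2\re\langle h,-\iota X(x+h)\rangle=2\nu\re\tau.
\end{equation*}
If $\gamma_0$ is a minimizer on $[-2r,2r]$, then $\sigma_k\re\tau\ge0$, because $\beta'_k-\beta_k$ lies in that interval. If $x,x'$ are real and $\gamma_0=0$, then $h$ is real and $\nu b$ is imaginary, so $\sigma_k\re\tau=0$. In both cases,
\begin{equation}
|\tau+\sigma_k|\ge|\tau|\quad\text{for all }k.
\label{eq:sign}
\end{equation}

Define arrays $R$, $B$ and $G$ by
\begin{align*}
R_k&=F_k(D_{\beta'_k}x'-D_{\beta_k}x),\\
B_k&=\int_0^1F_kD_{\beta_k+t(\alpha_k-\beta_k)}b\,dt,\\
G_k&=F_k(D_{\alpha_k}-I)h-\tau(B_k-F_kb).
\end{align*}
Then $\|R\|_2=\sqrt M\Delta$. By \eqref{eq:taylor}, $[B-Fb]\le\theta$ and $[G]\le2\theta$. Moreover $D_{\beta'_k}x'=D_{\alpha_k}(x+h)$ and $F_k(D_{\alpha_k}-D_{\beta_k})x=\sigma_kB_k$. This gives the exact identity
\begin{equation}
R_k=F_ka+G_k+(\tau+\sigma_k)B_k.
\label{eq:res}
\end{equation}

\emph{Step 3: the component $a$.} Put
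\begin{equation*}
\omega_k=\|R_k\wedge B_k\|_2,\qquad\omega^2=\frac{\sum_k\omega_k^2}{Pm(m-1)}.
\end{equation*}
By \eqref{eq:res}, $R_k\wedge B_k=(F_ka+G_k)\wedge B_k$, which equals
\begin{equation}
F_ka\wedge F_kb+F_ka\wedge(B_k-F_kb)+G_k\wedge B_k.
\label{eq:three}
\end{equation}
For the first term, use \eqref{eq:wedge} and the polarization identity $f_i\bar g_i=\frac14\sum_{p=0}^3\iota^p|f_i+\iota^pg_i|^2$. With $a_p=a+\iota^pb$, we get
\begin{multline*}
\sum_k\|F_ka\wedge F_kb\|_2^2=U_2(Fa,Fb)\\
-\frac1{16}\sum_{p,p'=0}^3\iota^{p-p'}U_2(Fa_p,Fa_{p'}).
\end{multline*}
Since $\|a_p\|_*\le3$, inequality \eqref{eq:U2} shows that this quantity, divided by $Pm(m-1)$, is within $85\epsilon$ of $\|a\|_2^2-|\langle a,b\rangle|^2=\|a\|_2^2$.

By \eqref{eq:wedge} and \eqref{eq:gauge}, all arrays satisfy
\begin{equation*}
\sum_k\|f_k\wedge g_k\|_2^2\le4Pm(m-1)[f]^2[g]^2.
\end{equation*}
The last two terms of \eqref{eq:three} therefore change $\omega$ by at most $4\theta+4\theta(1+\theta)$. Consequently
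\begin{equation}
\|a\|_2^2\le2\omega^2+C(\epsilon+\theta^2).
\label{eq:a}
\end{equation}

On the other hand, $\omega_k\le\|R_k\|_2\|B_k\|_2$. The Cauchy--Schwarz inequality, \eqref{eq:wedge} and \eqref{eq:gauge} give
\begin{align*}
\sum_k\omega_k^2&\le\|R\|_2\Big(\sum_k\omega_k^2\|B_k\|_2^2\Big)^{1/2}\\
&\le\|R\|_2\sqrt{2V(Fa+G,B,B)}\\
&\le C\Delta\sqrt{Pm}\sqrt{Pm^2(m+s)}.
\end{align*}
Since $m-1\ge m/2$, we conclude that
\begin{equation}
\omega^2\le C\Delta\sqrt{1+s/m}.
\label{eq:omega}
\end{equation}

\emph{Step 4: the component $\tau$.} From \eqref{eq:sign} and \eqref{eq:res},
\begin{equation*}
|\tau|\,\|B\|_2\le\|R\|_2+\|Fa\|_2+\|G\|_2.
\end{equation*}
By \eqref{eq:U1} and \eqref{eq:gauge}, $\|B\|_2/\sqrt M\ge\sqrt{1-\epsilon}-\sqrt2\,\theta\ge1/2$. The same two inequalities then yield
\begin{equation*}
|\tau|\le2\big(\Delta+\|a\|_2+2\sqrt\epsilon+3\theta\big).
\end{equation*}
Combining this with \eqref{eq:a} and \eqref{eq:omega} gives
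\begin{equation*}
\tfrac1{16}\le\|a\|_2^2+|\tau|^2\le C\big(\Delta\sqrt{1+s/m}+\Delta^2+\epsilon+\theta^2\big).
\end{equation*}
Here $C$ does not depend on $\epsilon$ or $\theta$. Choose $\epsilon$ and $r_0$ so that $C(\epsilon+\theta^2)\le1/32$. Then $\Delta\sqrt{1+s/m}\ge c\ge c\|h\|_2$. \QEDA

\begin{theo}
\label{thm:upper}
There are absolute constants $r_0,C_1,C_2>0$ with the following property. Let $r\le r_0$, and take the random design with $P$ groups of size $m\ge2$, where
\begin{equation*}
M\ge C_2\,s\sqrt P\,\log^5(MN).
\end{equation*}
Put $K=C_1\sqrt{1+s/m}$. With probability at least $1-1/(MN)$, the following statements all hold.

(a) The noise amplification satisfies $\kappa\le K$.

(b) For every $s$-sparse $x$, admissible $\beta$, noise $\eta$ and $\lambda\ge3K\sqrt s$, every global minimizer $(x^\star,\beta^\star)$ of \eqref{eq:J} satisfies
\begin{equation*}
d(x,x^\star)\le2\lambda\|\eta\|_2/\sqrt s.
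\end{equation*}
For $\lambda=3K\sqrt s$, the right side is $6K\|\eta\|_2$.

(c) If $x$ is real and \eqref{eq:J} is minimized over real signals, then (b) holds with $\|x-x^\star\|_2$ in place of $d(x,x^\star)$. \QEDA
\end{theo}

\textit{Proof:} Apply Lemma \ref{lem:tuples} with the $\epsilon$ of Lemma \ref{lem:det}. If $x$ and $x'$ are $s$-sparse, then $h$ is $2s$-sparse, and Lemma \ref{lem:det} gives (a).

For (b) and (c), define $h$ and $\Delta$ as in that lemma and its proof, with $(x',\beta')=(x^\star,\beta^\star)$. In case (c), take $\gamma_0=0$. We have
\begin{align*}
\|x^\star\|_1=\|x+h\|_1&\ge\|x\|_1+\|h\|_1-2\sqrt s\|h\|_2,\\
\|y-A_{\beta^\star}x^\star\|_2&\ge\Delta-\|\eta\|_2.
\end{align*}
Hence $J(x^\star,\beta^\star)\le J(x,\beta)$ implies
\begin{equation*}
\|h\|_1+\lambda\Delta\le2\sqrt s\|h\|_2+2\lambda\|\eta\|_2.
\end{equation*}
Either $\|h\|_1>4\sqrt s\|h\|_2$, or Lemma \ref{lem:det} gives $\lambda\Delta\ge3\sqrt s\|h\|_2$. In both cases the left side is at least $3\sqrt s\|h\|_2$. So $\sqrt s\|h\|_2\le2\lambda\|\eta\|_2$. \QEDA

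Suppose also that $s\le N/4$. Together with Theorem \ref{thm:lower} and $\kappa\ge1$, Theorem \ref{thm:upper} gives, with high probability,
\begin{equation}
c\sqrt{1+sP/M}\le\kappa\le C\sqrt{1+sP/M}.
\label{eq:sharp}
\end{equation}
No other design with these group sizes, and no other decoder, improves on this by more than a constant.

\subsection{Single Measurements and Large Shifts}
Neither $m\ge2$ nor the bound on $r$ can be dropped from Theorem \ref{thm:upper}. The second example below uses the Dirac comb, a standard obstruction in Fourier sampling \cite{CRT}.

\begin{lemma}
\label{lem:hyp}
(a) Let $P=M$, $s\ge3$, $N\ge5$ and $r>0$. Then every design has $\kappa=\infty$.

(b) Let $s$ divide $N$, and let $n=2\lfloor r\rfloor+1\le s$. For the random design with groups of size $m$, with probability at least $1-P(m/s)^n$, some nonzero real $s$-sparse $x$ and admissible $\beta$ satisfy $A_\beta x=0$. \QEDA
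\end{lemma}

\textit{Proof:} (a) Take $x=e_1$ and $x'=e_1+\frac t2(e_2-e_0)$ with $t>0$ small. Put $\vartheta_k=2\pi u_{k1}/N$ and $\beta_k=Nt\sin\vartheta_k/(2\pi)$. Then $\beta$ is admissible, and
\begin{align*}
\hat x(u_{k1}+\beta_k)&=e^{-\iota\vartheta_k}e^{-\iota t\sin\vartheta_k},\\
\widehat{x'}(u_{k1})&=e^{-\iota\vartheta_k}(1-\iota t\sin\vartheta_k).
\end{align*}
So $\|A_\beta x-A_0x'\|_2\le t^2/2$, while $d(x,x')\ge t/\sqrt2$. Let $t\to0$.

(b) Let $x$ be the indicator of the multiples of $N/s$. Its transform vanishes at all integers not divisible by $s$. Some integer shift in $[-r,r]$ therefore annihilates group $k$, unless the group meets all $n$ residue classes $-\lfloor r\rfloor,\dots,\lfloor r\rfloor$ modulo $s$. This has probability at most $(m/s)^n$. Take a union bound over $k$. \QEDA

Part (a) shows that the uniqueness theorem of \cite{MPRG} for the linearized model with $P=M$ has no uniformly Lipschitz counterpart in the exact model. By part (b), if $r=1$ and $s\ge3$ divides $N$, the random design needs $M\ge2^{-1/3}sP^{2/3}$ even for noiseless uniqueness with probability $1/2$.

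\section{Conclusions and Discussion}
\label{sec:concl}
For complex signals with $s\le N/4$, small shifts and equal groups of at least two measurements, the problem has three scales. Generic frequencies give uniqueness up to a common shift from $O(s+P)$ measurements. Amplification polynomial in $N$ requires $M\gtrsim s\sqrt P/\log N$, and $M\gtrsim s\sqrt P\log^5(MN)$ suffices. From there on the amplification obeys \eqref{eq:sharp}, and it is bounded exactly when $M\gtrsim sP$.

These are worst-case statements for sparsity in the canonical basis. Typical signals may need far fewer measurements, and random noise may be amplified less than \eqref{eq:sharp} indicates. Theorem \ref{thm:upper} concerns the global minimizer of \eqref{eq:J}; we do not show that alternating minimization finds it. Its constant $r_0$ is small and does not cover the values $r=0.5$ and $r=1$ used in the experiments of \cite{MPRG}.

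Lemma \ref{lem:hyp} shows that, for the random design, the exponent of $P$ must tend to $1$ as $r$ grows. Its exact dependence on $r$ remains open. So does the corresponding question for perturbations that vary with the base frequency, such as angle errors in tomography.

\end{document}
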